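# Learning Locking Mechanisms Exactly When Actions Fail Silently

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that must learn a hidden mechanism, such as a lock, through unreliable actions. Each action either has its intended effect or does nothing, and the agent is not told which. Such systems motivated the work of Shaw, Manderson, Kessens and Roy on learning Partially Observable Markov Decision Processes (POMDPs). Their method needs rank assumptions and recovers dynamics only between groups of states that look alike. We show that a mechanism can be recovered state by state, with no rank assumption. If every action succeeds more often than it fails, the observable distribution determines the minimal mechanism for arbitrary observation matrices, and the threshold of one half is sharp. For every strongly connected transition graph whose states show one random bit each, we recover the graph exactly from a single random walk, in time polynomial in the number of states and the hitting time. Any constant, unknown success probability is allowed. An agent that knows the success probabilities and can plan and restart needs polynomially many episodes, whatever the hitting time. Finally, we show that worst-case labels can force exponentially many interactions, even when every move is reversible.

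## 1 Introduction

A robot that pulls on a latch may move it, or its gripper may slip. If the latch is connected to hidden parts, the two outcomes can look the same. Shaw et al. [1], building on the lockbox experiments of Baum et al. [2], ask how an agent can learn an explicit model of such a system. They want transition and observation matrices, so that goals can later be assigned to hidden states. Their motivating actions have the form $pD+(1-p)I$, where $D$ is a deterministic transition matrix and $p$ is the probability of success.

Their algorithm factors a Hankel matrix and then changes basis. It applies to more general POMDPs, but it has three limitations. It does not separate *aliased* states, which share their observation distributions, so a one-bit sensor yields a model with two groups of states. It requires the Hankel rank to equal the number of states. Its cost is also exponential in the length of the sequences needed to reach that rank. They show by example that aliased dynamics cannot be identified in general, and leave the other two limitations open.

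We remove all three limitations for the motivating class of systems.

1. **Identification (Theorem 1).** A minimal, strongly connected mechanism is determined by its Hankel matrix when all success probabilities exceed $1/2$. Aliasing may be arbitrary, and the Hankel rank may be logarithmic in the number of states.
2. **Polynomial time (Theorem 2).** Let an adversary choose the graph, and give each state one random bit as its label. The mechanism can then be recovered exactly from one uniformly random trajectory in polynomial time.
3. **Exploration (Theorem 3).** With restarts and a planner, polynomially many episodes recover every part of the mechanism that any policy is likely to reach.
4. **A lower bound (Theorem 4).** Without random labels, exact recovery can require exponentially many interactions under any strategy.

Our algorithm never decides which actions failed. It uses signed combinations of observed frequencies to compute the statistics that a perfectly reliable robot would have collected. Correcting for too many failures produces a negative probability, and this reveals the unknown failure rates. The correction is exponentially costly in the sequence length, but under random labels every graph is determined by sequences of logarithmic length.

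## 2 Problem Setting

A *mechanism* has a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $m\ge2$ actions, and a finite observation set $\mathcal O$. Its *graph* assigns an intended successor $sa$ to each state $s$ and action $a$. We extend this notation to words, writing $sw$, and let $D^a$ be the 0–1 matrix of the map $s\mapsto sa$. Action $a$ has success probability $p_a\in(0,1]$ and transition matrix

$$T^a=p_aD^a+(1-p_a)I. \tag{1}$$

As in [1], the diagonal matrix $O^{ao}$ holds the probabilities of observing $o$ when $a$ is attempted. For an initial distribution $b$, the *Hankel matrix* lists the probabilities

$$b^TO^{a_1o_1}T^{a_1}\cdots O^{a_to_t}T^{a_t}\mathbf 1$$

of all observation strings under all action strings.

A mechanism is *connected* if its graph is strongly connected. Two states $s,s'$ are *equivalent* if $sw$ and $s'w$ have the same observation distributions for every word $w$. A mechanism is *reduced* if no two of its states are equivalent. Merging equivalent states gives a reduced mechanism with the same Hankel matrix, and this is the object we want to learn. Aliased states need not be equivalent.

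Our algorithms concern *labeled* mechanisms, in which the agent sees a fixed bit $\ell(s)$ whenever the state is $s$. A labeling is *$\sigma$-random* if its bits are independent and each takes both values with probability at least $\sigma$. For example, an adversary may choose a labeling, after which each bit is flipped with probability $\sigma$. The labels are drawn once, after the graph is fixed.

For a connected mechanism, $\tau$ denotes an integer upper bound on the expected time to reach any state from any other under uniformly random actions. The agent knows $n$, $\tau$, $\sigma$ and a lower bound $\lambda$ on the success probabilities.

## 3 Identifying a Mechanism from Its Hankel Matrix

**An example.** Consider $j$ hidden switches and a lamp. The states are the vectors $x\in\{0,1\}^j$, labeled 0, and a state $*$, labeled 1. The action $\texttt{toggle}_i$ flips $x_i$. The action $\texttt{test}_i$ leads to $*$ if $x_i=1$ and to the zero vector otherwise. Every action leads from $*$ to the zero vector.

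This mechanism is connected and reduced, with $2^j+1$ states. Consider the functions of the state that are affine on the cube and arbitrary at $*$. They form a space of dimension $j+2$ that contains $\mathbf 1$ and is invariant under all transition and observation matrices. The Hankel rank is therefore at most $j+2$, and no change of basis in a rank factorization can produce the true states. The Hankel matrix nevertheless determines them.

**Theorem 1.** *Let two connected, reduced mechanisms have arbitrary observation matrices, arbitrary initial distributions, and success probabilities in $(1/2,1]$. If their Hankel matrices agree, then a bijection between their states preserves the graph and the observation distributions. Their success probabilities agree for every action that moves some state.*

The proof, in Appendix A.1, has two parts. The eigenvalues of $T^a$ reveal how to remove the failures of $a$. Once failures are removed, a long enough experiment isolates a single state. The counterexample of [1] is consistent with Theorem 1, since its perturbed `float` action does not have the form (1).

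## 4 Computing the Mechanism

### 4.1 Recovery in Polynomial Time

Throughout this section, $m$, $\lambda$ and $\sigma$ are constants, and

$$k=\lceil 8\sigma^{-1}\ln n\rceil .$$

**Theorem 2.** *Take any connected graph, any unknown success probabilities $p_a\ge\lambda$, and a $\sigma$-random labeling. Suppose that the $p_a$ are all equal, or that each action moves at least $k$ states. There is an algorithm that reads one uniformly random trajectory, from any initial state, and uses $\mathrm{poly}(n,\tau,1/\varepsilon)$ steps and computation. With probability $1-O(1/n)$, it outputs the exact graph and labels of the reduced mechanism, and every $p_a$ to within $\varepsilon$.*

A random walk can take exponentially long to open a combination lock, in which case $\tau$ is large. An agent that chooses its actions can avoid this cost.

**Theorem 3.** *Take any graph, known success probabilities $p_a\ge\lambda$, and a $\sigma$-random labeling. Suppose every episode starts in the same state. There is an algorithm that uses $\mathrm{poly}(n,H,1/\varepsilon)$ episodes of length $H+O(\log n)$. With probability $1-O(1/n)$, it outputs a set of states of the reduced mechanism, with their exact labels and transitions, that no policy leaves within $H$ steps with probability above $\varepsilon$. It runs in polynomial time apart from at most $n$ calls to an exact POMDP planner.*

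In both cases, the learned states are the true states of the reduced mechanism, so rewards can be assigned to them after learning. The rest of this section describes the algorithms. Proofs are in Appendix A.

### 4.2 Cancelling Failures

A *trace* of length $j$ is a string $u=o_0a_1o_1\cdots a_jo_j$. Let $E^o$ be the diagonal indicator matrix of the states labeled $o$. For a distribution $\mu$ over states, define

$$h_\mu(u)=\mu^TE^{o_0}T^{a_1}E^{o_1}\cdots T^{a_j}E^{o_j}\mathbf 1. \tag{2}$$

Define $g_\mu(u)$ by the same product with $D^a$ in place of $T^a$. The agent can estimate $h_\mu$. It would prefer to know $g_\mu(u)$, the total mass of the states from which a failure-free run produces $u$.

Given a guess $r\in(0,1]^{\mathcal A}$ for the success probabilities, and a function $f$ on traces, set

$$(C_rf)(u)=\Big(\prod_{i=1}^j\frac1{r_{a_i}}\Big)\sum_{J}\Big(\prod_{i\in J}(r_{a_i}-1)\Big)f(u\setminus J). \tag{3}$$

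Here $J$ ranges over the subsets of $\{i:o_{i-1}=o_i\}$, and $u\setminus J$ omits the pairs $a_io_i$ with $i\in J$.

**Lemma 1.** *Let $\theta_a=p_a/r_a$. Then $C_rh_\mu$ is given by (2) with $T^a$ replaced by $(1-\theta_a)I+\theta_aD^a$. In particular, $C_ph_\mu=g_\mu$. Moreover, on traces of length at most $K$:*

*(a) If all $r_a\ge\lambda/2$ and $|f-h_\mu|\le\eta$, then $|C_rf-C_rh_\mu|\le(4/\lambda)^K\eta$.*

*(b) If all $|\theta_a-1|\le x\le1/(2K)$, then $|C_rh_\mu-g_\mu|\le4Kx$.*

### 4.3 Reading States from Traces

The *$d$-signature* of a state $s$ is the table of labels $\ell(sw)$ for $|w|\le d$. An *address* of a state $v$ is a trace that some failure-free run produces, and such that every failure-free run producing it ends in a state equivalent to $v$.

**Definition 1 (Depth).** A labeled mechanism has *depth at most $d$* if:

- **(D1)** States with equal $d$-signatures are equivalent.
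- **(D2)** If repeating an action from a state, without failures, ever changes the label, it does so within $d$ repetitions.
- **(D3)** Every state has an address of length at most $d$.

Under (D1), $d$-signatures can serve as names for the states of the reduced mechanism. The $(d+1)$-signature of $v$ then contains the name of $v$ and the names of all its successors.

The agent does not know which traces are addresses, but it can look for traces after which the future is determined. Fix $\beta\in(0,1]$ and set

$$K=2d+1,\qquad \xi=\frac{\beta}{16n}.$$

Given an estimate $\hat g$ of $g_\mu$, the procedure READ *accepts* a trace $u$ of length at most $d$ if

- $\hat g(u)\ge\beta/2$, and
- for every word $w$ of length $d+1$, some extension $u_w$ of $u$ with actions $w$ has $\hat g(u_w)\ge\hat g(u)-2\xi$.

For each accepted trace, READ outputs the labels along these extensions.

**Lemma 2.** *Suppose $|\hat g-g_\mu|\le\xi$ on traces of length at most $K$. Then every output of READ is the $(d+1)$-signature of a state. If $|u|\le d$ and $g_\mu(u)\ge\beta$, and all failure-free runs from the support of $\mu$ that produce $u$ end in states equivalent to $v$, then READ outputs the signature of $v$.*

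### 4.4 Recovering the Success Probabilities

Fix an action $a$ that changes the label at some state. For a scalar guess $r$, let

$$c_j(r)=\sum_{o\in\{0,1\}}(C_rh_\mu)\big(o\,(ao)^j\,a\,\bar o\big),\qquad \bar o=1-o.$$

This is the corrected probability that the label survives $j$ attempts of $a$ and changes on the next. It is nonnegative when $r\ge p_a$. When $r$ is slightly too small, the longest stretch of equal labels contributes a negative term that nothing cancels.

**Lemma 3.** *Assume (D2), $\min_s\mu(s)\ge\beta$, and $0<3\gamma\le\beta/d$. Suppose $|\hat c_j(r)-c_j(r)|\le\gamma\beta/8$ for all $j\le d$ and $r\ge\lambda/2$. Scan the values $r=(1+\gamma)^{-i}$ for $i=0,1,\dots$, and stop when $\hat c_j(r)<-\gamma\beta/4$ for some $j\le d$. The scan stops at a value $r\ge\lambda/2$ with $1<p_a/r\le1+3\gamma$.*

Together, the three lemmas give a guarantee that uses no randomness in the labels.

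**Proposition 1.** *Consider a connected labeled mechanism with a known bound $d\ge1$ on its depth. Suppose that every action changes the label at some state, or that the $p_a$ are equal and the labeling is not constant. With probability $1-\delta$, one uniformly random trajectory suffices to recover the reduced graph and labels exactly, and the $p_a$ to within $\varepsilon$. The number of steps and the running time are*

$$(m/\lambda)^{O(d)}\,\mathrm{poly}\big(n,\tau,1/\varepsilon,\log(1/\delta)\big).$$

### 4.5 Depth Under Random Labels

It remains to bound the depth. Distances below are directed distances in the graph.

**Lemma 4.** *For every graph, a $\sigma$-random labeling has the following properties with probability $1-O(1/n)$.*

*(a) Conditions (D1) and (D2) hold with $d=k$.*

*(b) Every action that moves at least $k$ states changes the label at some state.*

*(c) Whenever $v$ is at distance exactly $k$ from $s$, some failure-free run of length $k$ from $s$ produces an address of $v$.*

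*(d) If the graph is connected, every state has an address of length $O(\sigma^{-2}\log m\log n)$.*

**Summary.** The algorithm of Theorem 2 counts traces of logarithmic length, estimates each $p_a$ by Lemma 3, applies the correction (3), and calls READ. It then assembles the graph from the signatures. The algorithm of Theorem 3 alternates between calling READ and planning a way out of the known states.

Other known noise can be cancelled in the same way. Suppose each reading is flipped independently with a known constant probability $\nu<1/2$, so that the observation matrices are $O^o=(1-\nu)E^o+\nu E^{\bar o}$. Then

$$E^o=\frac{(1-\nu)O^o-\nu O^{\bar o}}{1-2\nu}.$$

Substituting into (2) recovers $h_\mu$ and multiplies the estimation error by at most $(1-2\nu)^{-(K+1)}$. Both theorems therefore extend to these noisy sensors.

## 5 On the Necessity of the Assumptions

Theorem 1 holds for every labeling, so one might hope that Theorem 2 does too. With reliable actions, every automaton whose actions permute the states can be learned in polynomial time by an agent that chooses its actions [5]. Silent failures change this.

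**Theorem 4.** *Let $0<p<1$ and $\kappa=\min(p,1-p)$, and let $n\ge24$ be a multiple of 12. There are two non-isomorphic, connected, reduced, labeled mechanisms with $n$ states, three actions, success probability $p$ and hitting time $O(n^2/p)$, with the following properties. Every action is its own inverse. Under any adaptive strategy, the distributions of the first $N$ interactions with the two mechanisms differ in total variation by at most*

$$N e^{-\kappa^2n/6}.$$

The threshold in Theorem 1 also cannot be lowered.

**Proposition 2.** *There are connected, reduced mechanisms with three and four states, and with success probabilities in $\{1/2,1\}$, that have the same Hankel matrix.*

Finally, the success probabilities are not identifiable if they may depend on the state. Take a directed three-cycle labeled $0,0,1$, started in the last state. Each stay at label 0 lasts for a sum of two independent geometric times, whose distribution is unchanged if the two probabilities are exchanged.

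## 6 Related Work

Spectral and tensor methods recover POMDP parameters when transition and observation matrices have full rank [11, 12], and Shaw et al. [1] weaken these conditions. Zhang et al. [15] give finite-sample parameter recovery with fewer observations than states, assuming a well-conditioned multi-step observation matrix. The example in Section 3 satisfies none of these rank conditions. For exploration, Jin et al. [13] treat deterministic transitions with separated observation distributions, and Liu et al. [14] treat revealing POMDPs.

For Hidden Markov Models, Huang et al. [16] show that logarithmic windows determine generic models. Sharan et al. [17] obtain polynomial bounds for sparse, well-conditioned chains with random emissions, when the alphabet is much larger than the degree and short cycles carry little mass. Weiss and Nadler [18] treat two aliased states. Theorem 2 has a binary alphabet, arbitrary cycles, and a constant fraction of all states aliased together.

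The closest results come from automata learning. Trakhtenbrot and Barzdin [3] introduced random labelings of worst-case graphs, and the bound on (D1) in Lemma 4 is essentially theirs. Freund et al. [4] use signatures to learn such automata from random walks with reliable actions. Our addresses are relatives of the homing sequences used by Rivest and Schapire [5]. Dean et al. [6] and Ron and Rubinfeld [7] allow noisy outputs but keep transitions deterministic. Basye, Dean and Vitter [8] allow unreliable movement and rely on recognizable landmarks. We know of no earlier polynomial guarantee for exact recovery that combines unreliable actions, arbitrary graphs and a one-bit sensor.

Removing noise through signed combinations is an established idea, used for example in quantum error mitigation [9]. Our plan of recovering noise-free statistics of logarithmic length and then assembling them parallels the smoothed trace reconstruction of strings by Chen et al. [10]. The additions here are the identification theorem, the estimation of unknown failure rates, the assembly of an arbitrary graph, and the lower bound.

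## 7 Conclusion and Future Work

When actions either succeed or do nothing, aliasing and rank deficiency do not prevent an agent from learning an explicit model. Every connected, reduced mechanism whose actions succeed more often than they fail is identifiable. For every connected graph, almost every labeling allows efficient exact recovery under the conditions of Theorem 2.

These results do not cover general POMDPs, or success probabilities that vary with the state. The efficient algorithms require a sensor that reports a fixed label through known noise, which is narrower than the setting of Theorem 1. The degree of our polynomial bounds is $O(\sigma^{-2}\log m\log(m/\lambda))$, and we have not evaluated the algorithms experimentally. We leave open whether the graph can still be recovered when success probabilities depend on the state.

## A Appendix: Omitted Proofs

### A.1 Proof of Theorem 1

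Primes mark the second mechanism. Let $M^{ao}=O^{ao}T^a$, and let $\mathfrak A$ be the real algebra generated by these matrices and $I$. It contains $T^a=\sum_oM^{ao}$, and hence $D^a$. Define

$$R=b^T\mathfrak A,\qquad Z=\{x\in R: xX\mathbf 1=0\text{ for all }X\in\mathfrak A\},\qquad V=R/Z.$$

Each $X\in\mathfrak A$ induces a linear map $[X]$ on $V$, whose eigenvalues are eigenvalues of $X$.

For a noncommutative polynomial $f$, whether $b^Tf(M)$ lies in $Z$ depends only on the Hankel matrix. Hence $b^Tf(M)\mapsto b'^Tf(M')$ induces an isomorphism $V\to V'$. We identify the two spaces. This identifies the initial vectors, the functionals $x\mapsto x\mathbf 1$, and the maps $[M^{ao}]$ and $[M'^{ao}]$.

**Step 1: Removing failures.** Two powers of $D^a$ coincide, so each of its eigenvalues is zero or has modulus one.

Suppose $p_a\ne p'_a$. By symmetry, assume $r=p_a/p'_a\in(1/2,1)$. Since $[T^a]=[T'^a]$, we have

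$$[D'^a]=(1-r)I+r[D^a].$$

If $\zeta\ne1$ is an eigenvalue of $[D^a]$, then $1-r+r\zeta$ is an eigenvalue of $[D'^a]$ of modulus less than one, so it is zero. This gives $|\zeta|=(1-r)/r\in(0,1)$, which is impossible. Thus 1 is the only eigenvalue of $[D^a]$. Its powers are bounded, so

$$p_a\ne p'_a\quad\Longrightarrow\quad[D^a]=[D'^a]=I. \tag{4}$$

It follows that $[D^a]=[D'^a]$ for every action.

Now let $W^{ao}=O^{ao}D^a$. If $p_a=1$, then $W^{ao}=M^{ao}$. If $1/2<p_a<1$, then $T^a$ is invertible, because $-(1-p_a)/p_a$ is not an eigenvalue of $D^a$. Its inverse is a polynomial in $T^a$, so $W^{ao}=M^{ao}(T^a)^{-1}D^a$ lies in $\mathfrak A$. In both cases,

$$[W^{ao}][T^a]=[M^{ao}][D^a].$$

If $[T^a]$ is invertible, this gives $[W^{ao}]=[W'^{ao}]$. Otherwise $p_a=p'_a=1$, and the same equality is immediate. The failure-free versions of the two mechanisms therefore have the same observation probabilities.

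**Step 2: Isolating a state.** Work in the disjoint union of the two failure-free mechanisms, and fix $s_0$ with $b(s_0)>0$. We build an infinite action sequence by cycling repeatedly through the states $s$ of the union. Let $w$ be the word built so far. If $sw$ and $s_0w$ are inequivalent, append a word whose last action has different observation distributions in the two runs. Otherwise, append any action.

Let $w_t$ be the prefix of length $t$. Call $s$ *joined* if $sw_t$ is equivalent to $s_0w_t$ for some $t$, and hence for all later $t$. Choose $t_0$ by which this has happened for every joined state.

Suppose $s$ is not joined. By finiteness, there are an observation $o$, numbers $x\ne y$, and infinitely many times after $t_0$ at which $o$ has probability $x$ from $s_0$ and $y$ from $s$. Let $B_t$ be the event that, for every such $s$, the frequency of its observation at its times up to $t$ is closer to $x$ than to $y$.

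Given the initial state, the observations are independent. By the law of large numbers, the probability of $B_t$ tends to one from joined states and to zero from all others. Step 1 then shows that $b$ and $b'$ give the joined states the same mass $c$, and $c\ge b(s_0)>0$.

Some state of the second mechanism is therefore equivalent to a state of the first. Actions preserve equivalence, so by connectedness every state of either mechanism has an equivalent in the other. Both are reduced, so this correspondence is a bijection. It preserves the graph and the observation distributions.

**Step 3: Success probabilities.** The first mechanism is reduced, so the runs from its joined states have merged by time $t_0$. Hence

$$\sum_{(o_1,\dots,o_t)\in B_t}b^TW^{a_1o_1}\cdots W^{a_to_t}-c\,e_{s_0w_t}^T\longrightarrow0.$$

The sums lie in the closed subspace $R$, and some state equals $s_0w_t$ infinitely often. Thus $R$ contains a unit vector. Multiplying by the matrices $D^a$ shows that it contains all of them.

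If $p_a\ne p'_a$, then (4) gives $e_s^T-e_{sa}^T\in Z$ for every $s$. Multiply by any product of matrices $D^{a'}$, followed by $M^{a''o}\mathbf 1=O^{a''o}\mathbf 1$. The result is zero, so $s$ and $sa$ are equivalent, and hence equal. $\square$

### A.2 Proof of Lemma 1

We have

$$(1-\theta_a)I+\theta_aD^a=\frac{T^a+(r_a-1)I}{r_a}.$$

Substitute the right side into (2) and expand. Let $J$ be the set of positions at which the identity is chosen. Since $E^oE^{o'}$ equals $E^o$ when $o=o'$ and vanishes otherwise, the expansion is (3).

For (a), the absolute values of the coefficients in (3) sum to at most $\prod_i(2-r_{a_i})/r_{a_i}\le(4/\lambda)^K$.

For (b), use the maximum absolute row sum as the matrix norm. Each substituted factor is within $2x$ of $D^a$, and $D^a$ and $E^o$ have norm at most one. The error is at most $(1+2x)^K-1\le4Kx$. $\square$

### A.3 Proof of Lemma 2

Suppose $u$ is accepted. Then $g_\mu(u)\ge\beta/2-\xi\ge7\beta/16$. Group the failure-free runs that produce $u$ by their final state. Some state $v$ receives mass at least $7\beta/(16n)=7\xi$.

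For each $w$, acceptance implies $g_\mu(u)-g_\mu(u_w)\le4\xi$. The runs that end at $v$ all continue in the same way, and their mass exceeds $4\xi$. They must therefore produce $u_w$. So the output is the signature of $v$.

For the second claim, $\hat g(u)\ge\beta-\xi\ge\beta/2$. For each $w$, the extension given by the labels from $v$ has $g_\mu(u_w)=g_\mu(u)$, so it passes the test. Every other extension has mass zero and fails it. $\square$

### A.4 Proof of Lemma 3

Let $\omega_i$ be the $\mu$-mass of the states whose label first changes on the $i$th successful repetition of $a$. Let $L$ be the largest index with $\omega_L>0$. Then $1\le L\le d$ and $\omega_L\ge\beta$.

Put $\theta=p_a/r$. By Lemma 1, each corrected step moves with weight $\theta$ and stays with weight $1-\theta$. A first change at step $j+1$ requires $i-1$ moves among the first $j$ steps, followed by a move. Therefore

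$$c_j(r)=\sum_{i\le\min(L,\,j+1)}\omega_i\binom j{i-1}\theta^i(1-\theta)^{j-i+1}.$$

If $\theta\le1$, every term is nonnegative, so the scan does not stop.

Consider the first grid value with $\theta\ge1+\gamma$, and write $\theta=1+x$. Then $\gamma\le x\le3\gamma$, so $Lx\le\beta$ and $r\ge\lambda/2$. In $c_L(r)$, the term $i=L$ equals $-\omega_LLx\,\theta^L$. For $l\ge2$, we have $\binom Llx^l\le(Lx)^l/l!\le(Lx)^2/2$. Since $\sum_i\omega_i\le1$,

$$c_L(r)\le\theta^LLx\Big(-\beta+\frac{Lx}2\Big)\le-\frac{\gamma\beta}2.$$

Hence $\hat c_L(r)<-\gamma\beta/4$, and the scan has stopped by this value. $\square$

### A.5 Proof of Proposition 1

Take $\varepsilon\le1$, and set

$$\beta=\frac1{8\tau},\qquad \gamma=\frac{\varepsilon\xi}{24K},\qquad \eta=\Big(\frac\lambda4\Big)^K\frac{\gamma\beta}{16}.$$

Collect $N+K$ steps, where $N$ is a multiple of $2\tau(K+1)$. Let $\mu$ be the empirical distribution of the hidden states $s_0,\dots,s_{N-1}$. The algorithm never needs to know $\mu$.

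**Every state is frequent.** Divide time into blocks of length $2\tau$. By Markov's inequality, each block visits a given state with conditional probability at least $1/2$. By Azuma's inequality, at least a quarter of the blocks visit it, except with probability $e^{-N/(16\tau)}$. Thus $\min_s\mu(s)\ge\beta$, except with probability $ne^{-N/(16\tau)}$.

**Trace counts are accurate.** Fix a trace $u$ of length $j\le K$. Let $X_t$ indicate that $u$ occurs starting at time $t$, and put

$$\hat h(u)=\frac{m^j}N\sum_{t<N}X_t.$$

Given the history through $s_t$, the mean of $X_t$ is $m^{-j}h_{e_{s_t}}(u)$. Within each residue class of $t$ modulo $K+1$, the centered variables are martingale differences bounded by one. There are at most $4(2m)^K$ traces. Azuma's inequality and a union bound give $|\hat h-h_\mu|\le\eta$ on all of them, except with probability

$$8(K+1)(2m)^K\exp\Big(-\frac{N\eta^2}{2(K+1)m^{2K}}\Big).$$

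Both failure probabilities are at most $\delta/2$ for some $N$ within the claimed bound. Assume that both estimates hold.

**The success probabilities are accurate.** Compute $\hat c_j(r)$ from $C_r\hat h$. By Lemma 1(a), its error is at most $2(4/\lambda)^K\eta=\gamma\beta/8$. Lemma 3 gives estimates $r_a\ge\lambda/2$ with $|p_a/r_a-1|\le3\gamma$, so $|r_a-p_a|\le\varepsilon$.

When the $p_a$ are equal, we apply Lemma 3 to any action that was seen to change the label. Such an action exists. Indeed, the graph is connected and the labeling is not constant, so some trace $o\,a\,\bar o$ has $h_\mu$-value at least $\beta\lambda>\eta$.

**The graph is exact.** Let $\hat g=C_r\hat h$. By Lemma 1,

$$|\hat g-g_\mu|\le(4/\lambda)^K\eta+12K\gamma\le\xi.$$

By (D3), every state has an address of length at most $d$, and this address has $g_\mu$-value at least $\beta$. Lemma 2 shows that READ returns exactly the set of all $(d+1)$-signatures. By (D1), these specify the states, labels and transitions of the reduced mechanism.

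The scan has $O(\gamma^{-1}\log(2/\lambda))$ values, and each sum (3) has at most $2^K$ terms. The running time is therefore also within the claimed bound. $\square$

### A.6 Proofs of Lemma 4 and Theorem 2

We use the following fact. If a fixed partition of $\mathcal S$ has at most $n-j$ classes, then the labeling is constant on every class with probability at most $(1-\sigma)^j$. To see this, condition on the label of one state in each class.

In particular, take a fixed collection of pairs of distinct states that together cover at least $k$ states. The partition they generate has at most $n-k/2$ classes. Hence

$$\Pr[\text{the two labels agree in every pair}]\le(1-\sigma)^{k/2}\le n^{-4}. \tag{5}$$

**Part (a).** Fix $s,s'$, and let $\sim_j$ be the equivalence relation generated by the pairs $(sw,s'w)$ with $|w|\le j$. Equal $k$-signatures force the labeling to be constant on the classes of $\sim_k$.

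Suppose $\sim_{j+1}$ equals $\sim_j$ for some $j<k$. Then actions preserve $\sim_j$, so it contains $(sw,s'w)$ for every $w$, and equal signatures imply equivalence. Otherwise, $\sim_k$ has at most $n-k$ classes, and the signatures agree with probability at most $n^{-8}$. A union bound over pairs proves (D1).

For (D2), consider $s,sa,\dots,sa^k$. If a state repeats, this list contains the entire orbit. Otherwise, its labels are all equal with probability at most $n^{-8}$. Take a union bound over $s$ and $a$.

**Part (b).** Apply (5) to the pairs $(s,sa)$ with $sa\ne s$.

**Part (c).** Fix a walk $s_0,\dots,s_j$, with its actions, that visits at least $k$ distinct states. Run the same actions from a state $s'_0$, and suppose $s'_j\ne s_j$. Then $s'_i\ne s_i$ for all $i$, because runs that meet stay together. By (5), the two traces agree with probability at most $n^{-4}$. Summing over $s'_0$, the trace of the walk is an address of $s_j$ except with probability $n^{-3}$.

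For each pair $(s,v)$ at distance $k$, fix one shortest path before the labels are drawn. A union bound over these at most $n^2$ paths proves (c).

**Part (d).** We may assume $n\ge\max(k^2,m^2)$. By the preceding argument, it suffices to find, for each $v$, a short walk that visits $k$ distinct states and ends at $v$.

Let $\rho=\lfloor\frac12\log_mn\rfloor\ge1$. Suppose a walk has visited a set $U$ with $|U|<k$. Fewer than $|U|m^\rho\le n$ states lie within distance $\rho-1$ of $U$, so some state is at distance at least $\rho$ from $U$. A shortest path to it from the current state is simple and contains at least $\rho$ states outside $U$. Following it, we meet $\rho$ new states within $k+\rho$ steps.

Repeating this step gives a walk with at least $k$ distinct states and length at most

$$\lceil k/\rho\rceil(k+\rho)=O(\sigma^{-2}\log m\log n).$$

Take a shortest path from its endpoint to $v$. If this path has length less than $k$, append it. Otherwise, use only its last $k$ steps. A union bound over $v$ proves (d). $\square$

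Theorem 2 follows from Proposition 1 with $\delta=1/n$. Parts (a) and (d) give depth $O(\log n)$. If each action moves at least $k$ states, part (b) supplies the remaining hypothesis. If the $p_a$ are equal, it suffices that the labeling is not constant, which fails with probability at most $(1-\sigma)^{n-1}$. $\square$

### A.7 Proof of Theorem 3

Assume parts (a) and (c) of Lemma 4. Set $d=k$ and $\beta=\varepsilon/(nH)$.

Suppose the agent can produce a state distribution $\mu$ by running a policy for at most $H$ steps. By appending $K$ random actions and repeating, it estimates $h_\mu$ to within $(\lambda/4)^K\xi$ on all traces of length at most $K$. Since $K=O(\log n)$, Hoeffding's inequality shows that polynomially many episodes suffice, with failure probability $1/(n(nH+1))$. Lemma 1 then supplies the accuracy that READ requires. We call this *reading $\mu$*.

Call a state *known* once its $(d+1)$-signature has been output. By Lemma 2 and (D1), the agent has the correct label and successor names of every known state.

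The algorithm first reads the initial state $s_0$. By Lemma 2, every state within distance $k$ of $s_0$ becomes known. It then repeats the following round.

1. Form the POMDP on the known states, sending all other successors to one absorbing state. Find a policy that maximizes the probability of absorption within $H$ steps.
2. If this probability is at most $\varepsilon$, stop. Otherwise, read the distribution $\mu_t$ of the true state at time $t$ under this policy, for each $t<H$.

The planning model agrees with the reduced mechanism until an unknown state is reached. The output is therefore correct when the algorithm stops.

Suppose a round does not stop. With probability more than $\varepsilon$, its policy reaches an unknown state $v$. The distance from the current state to $v$ starts above $k$, ends at zero, and falls by at most one per step. So it equals $k$ at some time before $H$.

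There are $nH$ pairs of a state and a time. Hence some state $s$, at distance exactly $k$ from an unknown state $v$, has $\mu_t(s)\ge\beta$ for some $t<H$. By Lemma 4(c), $v$ has an address of length $k$ whose $g_{\mu_t}$-value is at least $\beta$. By Lemma 2, $v$ becomes known.

There are thus at most $n$ rounds and $nH+1$ readings. All readings are accurate with probability at least $1-1/n$. $\square$

### A.8 Proof of Theorem 4

**Construction.** Write $n=12L$. A state consists of a position $j\in\mathbb Z_{6L}$ and a sign. Color the edge $\{j,j+1\}$ by $j\bmod3$, and let the actions be the three colors. If the position lies on an edge of color $a$, action $a$ crosses that edge. Otherwise it flips the sign, and we call the attempt a *miss*. Only the initial state $(0,+)$ has label 1.

The second mechanism differs in one respect: crossing the edge $\{3L,3L+1\}$ also flips the sign.

Every action is its own inverse, and both mechanisms are connected. They are reduced, because a word that takes one state to $(0,+)$ takes every other state elsewhere. They are not isomorphic, because the word $(012)^{2L}$ fixes $(0,+)$ in only one of them. Under random actions, each is a symmetric Markov chain with probability at least $p/3$ on every edge. The commute-time identity therefore bounds its hitting time by $3n^2/p$.

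**Coupling.** Fix the agent's internal randomness, and run the two mechanisms together until their observations differ. Use the same outcome for each attempt to cross an edge, so that the positions agree.

On a miss, with probability $2\kappa$, *refresh* both signs to a common uniformly random value. Otherwise, flip both signs if $p>1/2$ and keep both if $p\le1/2$. In each mechanism, the sign flips with probability exactly $p$.

The signs can differ only if the special edge has been crossed since the last refresh, and the observations can differ only at position 0. A disagreement therefore requires the following event $B_t$ for some $t<N$. The runs have agreed through time $t$, the position at time $t$ is $3L$ or $3L+1$, and the position then reaches 0 before any refresh.

Condition on the history through such a time $t$. Every observation is 0 until position 0 is reached, so the agent follows a fixed sequence of actions $a_1,a_2,\dots$. Reaching position 0 requires crossing at least $3L-1$ consecutive edges, and consecutive edges have different colors. The agent must therefore play through at least $3L-2$ indices $i$ with $a_i\ne a_{i+1}$. Among the first $3L-2$ such indices, we can select $L$ disjoint pairs $(i,i+1)$, since $L\ge2$.

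Consider one pair, and condition on the position before it. If $a_i$ is a miss, a refresh occurs with probability $2\kappa$. Otherwise, the position lies on an edge of color $a_i$, and after the attempt it is at each end with probability at least $\kappa$. At one of these ends, $a_{i+1}$ is a miss. So each pair causes a refresh with conditional probability at least $2\kappa^2$. It follows that

$$\Pr[B_t]\le(1-2\kappa^2)^L\le e^{-\kappa^2n/6}.$$

A union bound over $t$ completes the proof. $\square$

### A.9 Proof of Proposition 2

Both mechanisms start in state 1 and have actions $a,b,c$. Actions $a$ and $b$ always emit 0. Action $c$ emits 1 in states 1 and 2, emits 0 elsewhere, and returns to state 1 with certainty. The other moves are listed below, and unlisted states stay fixed.

| | States | Action $a$ | Action $b$ |
|---|---|---|---|
| First | 1, 2, 3 | $1\leftrightarrow2$, with $p_a=1/2$ | $2\to3$, with $p_b=1$ |
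| Second | 1, 2, 3, 4 | $1\to2$ and $3\to4$, with $p_a=1$ | $2\leftrightarrow3$, with $p_b=1/2$ |

Both graphs are connected. The words $c$ and $bc$ distinguish all pairs of states, so both mechanisms are reduced. Let

$$J=\begin{pmatrix}1&0&0\\ 1/2&1/2&0\\ 1/2&-1/2&1\\ 0&0&1\end{pmatrix}.$$

Direct multiplication gives $O'^{xo}T'^xJ=JO^{xo}T^x$ for every action $x$ and observation $o$. Also, $e_1^TJ=e_1^T$ and $J\mathbf 1=\mathbf 1$. Moving $J$ through the product that defines a Hankel entry shows that the two Hankel matrices agree. $\square$
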